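# The critical inner accuracy of the nonlinear inexact Uzawa–PCG algorithm

Claude

*Autonomous unpublished manuscript*

**Summary.** The Uzawa–PCG algorithm of Hu and Zou for saddle-point problems performs $k$ conjugate gradient steps on the Schur complement system, with each inverse of the leading block replaced by a nonlinear solver of relative accuracy $\delta$ in the energy norm. We ask how small $\delta$ must be for the algorithm to converge with every such solver and every preconditioner. We prove convergence for $\delta\le 2\sqrt2/(k+17)$. The constant is sharp: if $c>2\sqrt2$ and $k$ is large, then at $\delta=c/k$ some solver and some preconditioner make the algorithm diverge, however strongly the outer step is damped. We then replace one coefficient by the ratio formula of Fletcher and Reeves, which is equivalent to it for exact solvers. By means of a conservation law for the conjugate gradient recurrences, we show that the critical accuracy then has the order $k^{-1/2}$.

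*Mathematics Subject Classification:* 65F10, 65N22

## 1 Introduction

This paper is concerned with inner–outer iterations for the saddle-point system

$$
\begin{pmatrix}A&B\\ B^{\rm t}&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix},\tag{1.1}
$$

where $A$ is a symmetric positive definite (SPD) $n\times n$ matrix and $B$ is an $n\times m$ matrix of rank $m$. Let $\hat C$ be any SPD preconditioner for the Schur complement $C=B^{\rm t}A^{-1}B$, and let $\kappa={\rm cond}(\hat C^{-1}C)$. We write $\|v\|_G=(Gv,v)^{1/2}$, and $|v|$ for the Euclidean norm. All arithmetic is exact.

In nonlinear inexact Uzawa methods, $A^{-1}$ is available only through a map $\Psi$ such that, for some $\delta\in(0,1)$,

$$
\|\Psi(\phi)-A^{-1}\phi\|_A\le\delta\|A^{-1}\phi\|_A\qquad\forall\phi\in R^n.\tag{1.2}
$$

The basic method was analysed by Bramble, Pasciak and Vassilev [1]. It converges for $\delta<1/3$ when $\hat C$ is properly scaled [2, 8]. For poor preconditioners, Hu and Zou [8] proposed to run $k$ PCG steps on the Schur complement, with $\Psi$ in place of $A^{-1}$. Given $b\in R^m$, set $z_0=0$, $r_0=b$, $p_1=\hat C^{-1}b$, and compute for $j=1,\dots,k$

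$$
\begin{aligned}
&q_j=B^{\rm t}\Psi(Bp_j),\qquad \tau_j=(r_{j-1},p_j)/(q_j,p_j),\\
&z_j=z_{j-1}+\tau_jp_j,\qquad r_j=r_{j-1}-\tau_jq_j,\qquad p_{j+1}=\hat C^{-1}r_j+\beta_jp_j,
\end{aligned}\tag{1.3}
$$

with

$$
\beta_j=-(\hat C^{-1}r_j,q_j)/(q_j,p_j).\tag{1.4}
$$

The process stops early if a residual vanishes. Its last iterate is denoted by $\Phi_k(b)$.

**Algorithm 1.1** *(Uzawa–PCG; Algorithm 4.1 of [8]).* Starting from $x_0$ and $y_0$, repeat for $i=0,1,\dots$:

Step 1. Set $f_i=f-Ax_i-By_i$ and $x_{i+1}=x_i+\Psi(f_i)$.

Step 2. Set $g_i=B^{\rm t}x_{i+1}-g$ and $y_{i+1}=y_i+\frac{1-\delta}{2}\Phi_k(g_i)$.

Convergence is proved in [8] for $\delta<1/3$ under the further hypothesis

$$
\|\Phi_k(g_i)-H_i^{-1}g_i\|_{H_i}\le\vartheta\,\|H_i^{-1}g_i\|_{H_i},\qquad\vartheta<1,\tag{1.5}
$$

where the $H_i$ are certain SPD matrices with $(1-\delta)C\le H_i\le(1+\delta)C$. The hypothesis is verified there only when $\Psi$ is linear and SPD. The later algorithms in [9, 10] avoid the difficulty by applying PCG to a fixed matrix.

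There is a large literature on Krylov methods with inexact products, e.g. [16, 18]. The closest work is that of Gratton, Simon, Titley-Peloquin and Toint [5], who measure the errors in the same norm as we do. Their sufficient conditions involve the residuals and directions of the particular run. Finite precision analyses such as [6] use the spectrum of the matrix. We know of no result that determines the admissible $\delta$ in terms of $k$ alone.

We therefore ask how many PCG steps a solver of accuracy $\delta$ can support. Let $\delta_k$ be the infimum of those $\delta$ for which Algorithm 1.1 fails to converge for some system (1.1), some $\hat C$, some $\Psi$ satisfying (1.2) and some initial guess. Our first result is

$$
\delta_k\ge\frac{2\sqrt2}{k+17},\qquad\lim_{k\to\infty}k\,\delta_k=2\sqrt2 .\tag{1.6}
$$

Our second result is that (1.4) is responsible for the order $1/k$. If the ratio formula [3, 7] is used instead, the corresponding threshold $\delta_k^*$ satisfies

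$$
\frac1{12\sqrt k}\le\delta_k^*\le\frac2{\sqrt k}\qquad(k>100).\tag{1.7}
$$

The number of safe steps thus grows from about $2\sqrt2/\delta$ to the order $\delta^{-2}$. This contrasts with inexact *preconditioning*, where explicit orthogonalization as in (1.4) is the recommended choice [4, 13].

The bound in (1.6) is proved in Sect. 2 and its sharpness in Sect. 3. Section 4 treats the modified algorithm, and Sect. 5 gives the example behind the upper bound in (1.7).

## 2 A convergence result for the known Uzawa–PCG algorithm

Following [8], we measure the error by

$$
E_i=\delta\|f_i\|_{A^{-1}}^2+\|y-y_i\|_C^2 .
$$

Since $A(x-x_i)=f_i-B(y-y_i)$, both $x_i$ and $y_i$ converge when $E_i\to0$.

**Theorem 2.1** *Let $K=\lceil k/4\rceil$. Assume (1.2) and*

$$
\sigma:=1-\delta\sqrt{2+2\delta}\,(K+1)-\frac{4\delta^2K}{1-\delta}>0 .
$$

*Then Algorithm 1.1 satisfies $E_{i+1}\le\big(1-\sigma/(56\kappa)\big)E_i$. The condition $\sigma>0$ holds whenever $\delta\le2\sqrt2/(k+17)$.*

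We first prepare some relations that hold for any choice of the $\beta_j$. Multiply $p_j,z_j$ by $C^{1/2}$ and $r_j,q_j$ by $C^{-1/2}$, keeping the same names. Then (1.3) holds with $M=C^{1/2}\hat C^{-1}C^{1/2}$ in place of $\hat C^{-1}$. Because $\|B^{\rm t}\xi\|_{C^{-1}}\le\|\xi\|_A$ for all $\xi$, (1.2) gives $|q_j-p_j|\le\delta|p_j|$. Put

$$
s_j=\tau_jp_j,\quad t_j=r_{j-1}-r_j,\quad e_j=t_j-s_j,\quad\rho_j=(Mr_j,r_j),\quad z=\sum_j s_j,\quad S=\sum_j|s_j|^2 .
$$

By induction,

$$
(r_j,p_j)=0,\qquad(t_j,p_j)=(r_{j-1},p_j)=\rho_{j-1},\qquad|e_j|\le\delta|s_j| .\tag{2.1}
$$

In particular there is no breakdown, and $\tau_j>0$. Formula (1.4) says that $(t_j,p_{j+1})=0$.

By (2.1), $(r_0,s_j)=\sum_{l\le j}(t_l,s_j)$. Summing over $j$ gives

$$
2(r_0,z)=|z|^2+S+2\sum_j(e_j,z-z_{j-1}).\tag{2.2}
$$

For exact PCG this reduces to $(r_0,z)=S$, an identity known to be sensitive to loss of orthogonality [17]. The first step alone yields

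$$
S\ge\frac{\rho_0^2}{(1+\delta)^2|Mr_0|^2}\ge\frac{|r_0|^2}{(1+\delta)^2\kappa}.\tag{2.3}
$$

The outer iteration is handled by the next lemma, a variant of Theorem 2.1 of [8].

**Lemma 2.1** *Let $\delta\le\frac12$ and $0<\chi\le1$. Suppose that Step 2 is replaced by $y_{i+1}=y_i+\frac{1-\delta}2z$, where, in the original variables,*

$$
2(g_i,z)-\tfrac{1+\delta}{2}\|z\|_C^2\ge\chi\|g_i\|_{C^{-1}}^2 .\tag{2.4}
$$

*Then $E_{i+1}\le(1-\chi/28)E_i$.*

*Proof.* Write $v=y-y_i$, $d=y_{i+1}-y_i$ and $\xi=A^{-1}f_i-\Psi(f_i)$. Let $F=\|f_i\|_{A^{-1}}$, $D=\|d\|_C$ and $G=\|g_i\|_{C^{-1}}$. Then

$$
\|\xi\|_A\le\delta F,\qquad g_i=Cv-B^{\rm t}\xi,\qquad A^{-1}f_{i+1}=\xi-A^{-1}Bd .
$$

Expanding both terms of $E_{i+1}$, we obtain

$$
E_{i+1}\le\|v\|_C^2-2(g_i,d)+(1+\delta)D^2+2\delta(1+\delta)FD+\delta^3F^2 .
$$

With $X=F-D/(1-\delta)$, this and (2.4) give

$$
E_i-E_{i+1}\ge\delta(1-\delta^2)X^2+2(g_i,d)-\frac{1+\delta}{1-\delta}D^2\ge\delta(1-\delta^2)X^2+\frac\chi4G^2 .
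$$

By (2.4) we also have $D/(1-\delta)\le2G/(1+\delta)$, so $F^2\le2X^2+8G^2/(1+\delta)^2$. Since $\|v\|_C\le G+\delta F$,

$$
E_i\le(1+\delta)G^2+\delta(2+\delta)F^2\le6G^2+5\delta X^2\le7\big(G^2+\delta(1-\delta^2)X^2\big).
$$

The last two displays prove the lemma. □

*Proof of Theorem 2.1.* We use a discrete form of Opial's inequality [14]. Append zero steps so that there are $4K$ steps, and put $c_l^2=|s_{2l-1}|^2+|s_{2l}|^2$ for $1\le l\le2K$. From $(t_j,s_{j+1})=0$ we get $|(s_j,s_{j+1})|\le\delta|s_j||s_{j+1}|$. Hence

$$
|s_{2l-1}+s_{2l}|\le\sqrt{1+\delta}\,c_l,\qquad|s_{2l-1}|+|s_{2l}|\le\sqrt2\,c_l .
$$

For $j\in\{2l-1,2l\}$ it follows that

$$
|z-z_{j-1}|\le\sqrt{1+\delta}\sum_{l'\ge l}c_{l'},\qquad|z-z_{j-1}|\le|z|+\sqrt{1+\delta}\sum_{l'\le l}c_{l'} .\tag{2.5}
$$

Use the first bound for $l>K$ and the second for $l\le K$. On either set of $K$ indices, $\sum_{l'\le l}c_lc_{l'}\le\frac{K+1}2\sum c_l^2$. Therefore

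$$
2\sum_j|e_j||z-z_{j-1}|\le\delta\sqrt{2+2\delta}\,(K+1)S+2\delta\sqrt{2KS}\,|z|\le(1-\sigma)S+\tfrac{1-\delta}2|z|^2 .
$$

By (2.2), $2(r_0,z)-\frac{1+\delta}2|z|^2\ge\sigma S$. As $\sigma>0$ forces $\delta<1/(2\sqrt2)$, (2.3) yields (2.4) with $\chi=\sigma/(2\kappa)$, and Lemma 2.1 applies.

Finally, $\sigma$ decreases with $\delta$, and $K\le(k+3)/4$. For $\delta=2\sqrt2/N$ with $N=k+17$,

$$
1-\sigma\le\frac{k+7}N\Big(1+\frac{\sqrt2}N\Big)+\frac{8(k+3)}{N(N-2\sqrt2)}<\frac{k+15+\sqrt2}{N}<1.\qquad\square
$$

*Remark 2.1* Using only the first bound in (2.5), with $\lceil k/2\rceil$ pairs, one gets

$$
|r_0|^2-|r_0-z|^2\ge\big[1-\delta\sqrt{2+2\delta}\,(\lceil k/2\rceil+1)\big]S .
$$

The argument may be run with $H_i$ in place of $C$ and $2\delta/(1-\delta)$ in place of $\delta$. With (2.3), it shows that the hypothesis (1.5) holds for $\delta\le1/(2k+8)$, with $\vartheta$ independent of $i$.

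## 3 Sharpness of the convergence condition

Since PCG steps are nearly orthogonal, one might expect the triangle inequalities in (2.5) to be wasteful. We now show that asymptotically they lose nothing.

**Theorem 3.1** *Let $c>2\sqrt2$, let $k$ be sufficiently large, and let $c/k\le\delta<1$. Take $A=B=I$ and $f=g=0$. There exist a dimension $m=O(\sqrt k)$, an SPD matrix $\hat C$, a homogeneous map $\Psi$ satisfying (1.2), a vector $b\ne0$ and a number $\gamma>0$ such that*

$$
\Phi_k(b)=-\gamma b .
$$

*Algorithm 1.1 diverges geometrically from $x_0=0$, $y_0=-b$. It still diverges if $(1-\delta)/2$ is replaced by any other positive factor.*

*Remark 3.1* In this example $(g_i,\Phi_k(g_i))<0$, so (1.5) fails for every SPD matrix $H_i$. The order $1/k$ in Remark 2.1 is thus sharp as well. The theorem is a worst-case statement: $\Psi$ is specially constructed, and we give no bound on $\kappa$.

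The proof needs some terminology. A *chain* of length $k$ with SPD matrix $M$ consists of vectors $r_0,\dots,r_k$ and $p_1,\dots,p_k$, and numbers $\beta_j$ and $\tau_j>0$, such that $r_j\ne0$ for $j<k$ and

$$
p_1=Mr_0,\qquad p_{j+1}=Mr_j+\beta_jp_j,\qquad(r_j,p_j)=0,\tag{3.1}
$$

$$
|t_j-s_j|<\delta|s_j|,\qquad\text{where }t_j=r_{j-1}-r_j,\quad s_j=\tau_jp_j .\tag{3.2}
$$

An index $j<k$ is *free* if $(t_j,p_{j+1})\ne0$, that is, if $\beta_j$ is not the value prescribed by (1.4). A chain is *reversing* if its steps $s_j$ span the whole space and $\sum s_j=-\gamma r_0$ with $\gamma>0$.

A *reduced chain* is a simplified model of a chain with a very large $r_0$. Its matrix has a unit eigenvector $u_0$ with eigenvalue 1, and it starts with

$$
r_0=0,\quad r_1=u_0,\quad r_2=2u_0,\quad p_1=s_1=s_2=-u_0 .
$$

It satisfies (3.2) and, in place of (3.1),

$$
p_{j+1}=Mr_j+\beta_jp_j,\qquad(t_{j+1},p_{j+1})=(Mr_j,r_j)>0\qquad(j\ge1).\tag{3.3}
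$$

Free indices are defined as before. We need four lemmas.

**Lemma 3.1** *Let $c_0>\sqrt2$ and $\delta=c_0/L$. For large $L$ there is a reduced chain in dimension $O(\sqrt L)$, of length $(2+o(1))L$ and with $o(L)$ free indices, whose steps span the space and satisfy*

$$
\sum s_j=0,\qquad W:=\sum(r_j,s_j)>0 .\tag{3.4}
$$

**Lemma 3.2** *From a reduced chain whose steps span the space and satisfy (3.4), one obtains a reversing chain of the same length, in one more dimension, with no additional free indices.*

**Lemma 3.3** *Let a reversing chain with matrix $M$ have length $k_0$. Let $\mathcal I\subset\{1,\dots,k_0-1\}$ contain its free indices and have at least two elements. Then, for large $\Lambda$, there is a reversing chain with matrix ${\rm diag}(M,\Lambda)$, of length $k_0+|\mathcal I|$, without free indices.*

**Lemma 3.4** *Let a reversing chain of length $k$ in $R^m$, $m\ge3$, have no free indices, and let $M$ not be a multiple of $I$. For $A=B=I$ and $\hat C=M^{-1}$, there are a homogeneous $\Psi$ satisfying (1.2) and a vector $b\neq0$ such that $\Psi(b)=b$ and $\Phi_k(b)=-\gamma b$ with $\gamma>0$.*

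*Proof of Theorem 3.1.* It suffices to construct $\Psi$ for $\delta=c/k$. Choose $\theta\in(\frac14,\frac12)$ with $c\theta>\sqrt2$, and put $L=\theta k$. Lemmas 3.1 and 3.2 give a reversing chain of length $k_0=(2\theta+o(1))k$ with $o(k)$ free indices. For large $k$ we can choose $\mathcal I$ in Lemma 3.3 with $|\mathcal I|=k-k_0$, and then apply Lemma 3.4.

Let $\omega>0$ be the factor in Step 2. If $x_i$ and $y_i$ are multiples of $b$, then so is $f_i$. Hence $x_{i+1}=g_i=-y_i$ and $y_{i+1}=(1+\omega\gamma)y_i$. □

Two elementary devices will be used in the proofs of the lemmas.

*Continuation.* Suppose that $M$, $r_{j-1}$ and $p_j$ have been slightly perturbed. Take as the next residual the projection of $r_j$ onto the orthogonal complement of the perturbed $p_j$. Keep $\tau_j$. Keep $\beta_j$ if $j$ is free, and use (1.4) otherwise. Since $(t_j,p_j)>0$, the new data tend to the old ones as the perturbation vanishes.

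*Rescaling.* Suppose that a family of data satisfies (3.1), and that its residuals and steps converge. Suppose also that the limits satisfy (3.2) and the two conditions in the definition of a reversing chain. Near the limit the steps span the space. We can therefore restore $\sum s_j=-\gamma r_0$ by multiplying the $\tau_j$ by factors tending to 1. This preserves (3.2), and affects neither (3.1) nor the free indices.

*Proof of Lemma 3.1.* We take $M$ diagonal in an orthonormal basis $u_0,u_1,\dots$. The chain will travel a distance $L$ along $u_0$ and return, mostly by zigzag steps. Fix $a\in(1,c_0/\sqrt2)$.

*Moves in a plane.* Let $Mu=\nu^{-2}u$, where $u$ is one of $u_1,u_2,\dots$ and $\nu>0$ is small. We say that the chain is in the state $(R,X,Y)$ if its residual is $R(u_0+\nu Xu)$ and its last direction is parallel to $u_0+Yu$. If $X\ne\nu Y$, any slope $Y'\ne Y$ can be obtained in (3.3), with

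$$
p=\frac{R(X-\nu Y)}{\nu(Y'-Y)}\,(u_0+Y'u).\tag{3.5}
$$

The step without error, $t=s$, is then $\nu R\alpha(u_0+Y'u)$, where

$$
\alpha=\frac{(Y'-Y)(1+X^2)}{(X-\nu Y)(1+Y'^2)} .
$$

It leads to the state $(R',X',Y')$ given by

$$
R'=R(1-\nu\alpha),\qquad X'=\frac{X-\alpha Y'}{1-\nu\alpha}.
$$

We use five kinds of moves. In (b)–(d), $\zeta=-1-a/L$ on the way out and $\zeta=1-a/L$ on the way back.

(a) *Axial step.* In the state $(R,0,0)$ the next direction can be any nonzero multiple of $u_0$. So any nonzero step $t=s$ along $u_0$ is possible. Moreover, whenever a direction is parallel to $u_0$, a multiple of $u$ may be added to $t$ without affecting the second equation in (3.3).

(b) *Zigzag step.* In the state $(R,X,-\zeta X)$ with $X=\pm1$, take $Y'=\zeta X$ and

$$
t=\frac{2\nu R}{1+\nu\zeta}(\zeta u_0+Xu),\qquad s=\frac{2\nu R}{1+\nu\zeta}(\zeta^{-1}u_0+Xu).
$$

By (3.5), $s$ is a positive multiple of $p$, and $(t,p)=2R^2$, as (3.3) requires. The new state is

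$$
\Big(R\,\frac{1-\nu\zeta}{1+\nu\zeta},\,-X,\,\zeta X\Big),
$$

so the move can be repeated. The next direction $u_0-\zeta Xu$ is orthogonal to $t$. Thus no free index occurs between two zigzag steps. (Up to the small error $t-s$, this is conjugate gradients started in a wrong direction; cf. [15].)

(c) *Entrance.* From $(R,X,0)$, the step without error with $Y'=-\zeta$ gives

$$
X'=\frac{X^2-\zeta^2}{X(1+\zeta^2)+\nu\zeta(1+X^2)} .
$$

For $\nu=0$ and $\zeta^2=1$, the equation $X'=1$ has the simple root $X=1-\sqrt2$. For small $\nu$ and large $L$ it therefore has a nearby root $X_*$, with $0<|X_*|<\frac12$. From $(R,X_*,0)$ we reach the zigzag state $(R',1,-\zeta)$, with $\alpha=O(1)$.

(d) *Exit.* From a zigzag state, the step without error with $Y'=0$ has $\alpha=2\zeta/(1+\nu\zeta)$. It leads to $(R',X',0)$ with $0<|X'|\le2$.

(e) *Double step.* From $(R,X,0)$ with $0<|X|\le2$, make two steps without error, with slopes $\lambda X$ and $0$, where $\lambda=2$ or $\lambda=1/\sqrt2$. Their coefficients are

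$$
\alpha_1=\frac{\lambda(1+X^2)}{1+\lambda^2X^2},\qquad\alpha_2=-\frac{\lambda(1+X_1^2)}{X_1/X-\nu\lambda},
$$

where

$$
\frac{X_1}{X}=\frac{1-\lambda^2}{(1+\lambda^2X^2)(1-\nu\alpha_1)} .
$$

For small $\nu$, both $|\alpha_1|$ and $|\alpha_2|$ lie between positive constants. The resulting state is $(R'',X\varphi(X),0)$, where $\varphi$ is continuous on $[-2,2]$, independent of $R$, and

$$
\varphi(X)=\frac{1-\lambda^2}{1+\lambda^2X^2}+O(\nu).
$$

For $\lambda=1/\sqrt2$ we have $0<\varphi\le\frac23$. For $\lambda=2$ we have $\varphi\le-\frac54$ on $[-\frac12,\frac12]$. In the latter case, by the intermediate value theorem, every nonzero $X''\in[-\frac12,\frac12]$ is reached from some $X$ with $0<|X|\le\frac45|X''|$.

*Stages.* A stage starts in a state $(R,0,0)$ with $L^{3/4}\le R\le2L$. It uses a new basis vector $u$, with $\nu=1/(2R)$, and has four parts.

1. Going backwards from $X_*$, find $X$ with $0<|X|\le L^{-2}$ that is carried to $X_*$ by $O(\log L)$ double steps with $\lambda=2$. Create this $X$ by an axial step of length 1 with an error $O(L^{-2})$ along $u$.
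2. Perform these double steps, and then the entrance.
3. Perform $N=\lfloor\sqrt L\rfloor$ zigzag steps.
4. Exit, and perform $O(\log L)$ double steps with $\lambda=1/\sqrt2$ until $|X|\le L^{-2}$. In the last step, which is parallel to $u_0$, add an error $O(L^{-2})$ that cancels the $u$-component of the residual.

The stage ends in a state $(R',0,0)$. During it, $R$ varies by a factor $1+O(L^{-1/4})$, so $\nu R=\frac12+o(1)$ throughout. All steps have length $O(1)$, and the two steps with errors along $u$ have lengths bounded below.

Each zigzag step changes $R$ by $1+o(1)$ on the way out and by $-1+o(1)$ on the way back. In both cases

$$
|t|^2=2+o(1),\qquad|s|^2=2+o(1),\qquad e=t-s=-\frac{2a+o(1)}L\,u_0 .\tag{3.6}
$$

Since $\sqrt2a<c_0$, (3.2) holds for large $L$, with a margin of order $1/L$.

The $u$-components of the $t_j$ in a stage sum to zero, so those of the $s_j$ sum to $O(L^{-2})$. We make this sum zero by multiplying the $\tau_j$ of one zigzag step by $1+O(L^{-2})$. This preserves (3.2), and changes the error in (3.6) only by $O(L^{-2})$.

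*The whole chain.* Make unit axial steps until $R\ge L^{3/4}$. Perform outward stages until $R\ge L$, and then return stages until $R<L^{3/4}$. Each stage changes $R$ by $\pm(1+o(1))N$. There are therefore $O(\sqrt L)$ stages and $(2+o(1))L$ zigzag steps.

At this point $\sum s_j$ is a multiple of $u_0$. By (3.6),

$$
\sum s_j=-Ru_0-\sum e_j=(-R+4a+o(1))u_0 .
$$

We finish with $O(L^{3/4})$ axial steps of length at most 1 that bring this sum to zero. They end at $R=4a+o(1)>0$.

The steps span the space. Only $O(L^{3/4})$ of them are not zigzag steps, and only $O(L^{3/4})$ indices are free. From $|r_{j-1}|^2=|r_j|^2+2(r_j,t_j)+|t_j|^2$ and $r_0=0$ we get

$$
W=-\tfrac12|r_{\rm last}|^2-\tfrac12\sum|t_j|^2-\sum(r_j,e_j).
$$

The first two terms equal $-(2+o(1))L$. The values of $R$ at the zigzag steps sum to $(1+o(1))L^2$, so by (3.6) the last term equals $(2a+o(1))L$; the errors of size $O(L^{-2})$ contribute $o(1)$. Hence $W=(2a-2+o(1))L>0$. □

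*Proof of Lemma 3.2.* Add a first coordinate, and for a large number $G$ put

$$
\hat r_j=(G,r_j),\qquad\hat p_j=\big(-(r_j,p_j)/G,\ p_j\big),\qquad\hat s_j=\tau_j\hat p_j .
$$

Then $\hat r_j\perp\hat p_j$. By (3.3), $(r_{j+1},p_{j+1})=\beta_j(r_j,p_j)$. So $\hat p_{j+1}=\hat M\hat r_j+\beta_j\hat p_j$ for $j\ge1$, with $\hat M={\rm diag}(0,M)$. Since $\hat t_j=(0,t_j)$, the free indices are unchanged.

Fix $G$ so large that (3.2) holds. The steps span the enlarged space, because $\hat s_2-\hat s_1=(1/G,0)$. By (3.4), their sum is $-(W/G^2)\hat r_0$.

It remains to make $\hat M$ definite and to satisfy the first equation in (3.1). Replace $\hat M$ by ${\rm diag}(\varepsilon,M)$ and $\hat r_0$ by $(G,-\varepsilon G^2u_0)$. The first direction then becomes $\varepsilon G^2\hat p_1$, which is still orthogonal to $\hat r_1$. Divide $\tau_1$ and $\beta_1$ by $\varepsilon G^2$; the index 1 is free in every reduced chain. The first step is unchanged, and the second direction tends to $\hat p_2$ as $\varepsilon\to0$. Continuation and rescaling give the required chain for small $\varepsilon$. □

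*Proof of Lemma 3.3.* The idea is that a tiny residual component along an eigenvector with a huge eigenvalue costs one extra step and resets $\beta_j$ to any desired value.

Let $R^m$ be the original space and $h$ the new unit vector. Fix small numbers $\eta_j\ne0$, $j\in\mathcal I$, with sum zero, and let $\Lambda\to\infty$. We construct the new chain inductively. Before the old step $j$, its residual will tend to $r_{j-1}$, and its direction $p$ will lie in $R^m$ and tend to $p_j$. Let $r\in R^m$ be the projection of $r_j$ onto $p^\perp$.

If $j\notin\mathcal I$, we use continuation. If $j\in\mathcal I$, write $\eta=\eta_j$ and take $r'=r+\eta h$ as the next residual. Formula (1.4) gives the direction

$$
p'=Mr+\Lambda\eta h+\mu^{-1}p,\qquad\text{where }\mu\Lambda\eta^2\to\rho_{j-1}.
$$

In particular $\mu\to0$, and $\mu p'\to p_j+(\rho_{j-1}/\eta)h$. We insert a step along $p'$, which ends at

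$$
r''=r+\mu w-\beta_j\mu\eta h,
$$

with $w\in R^m$ to be determined. As the following direction we take

$$
p''={\rm diag}(M,\Lambda)\,r''+\beta_j\mu p'=Mr+\beta_jp+\mu M(w+\beta_jr)\in R^m .
$$

The requirements $(r'-r'',p'')=0$ and $(r'',p')=0$ read

$$
(w,p'')=0,\qquad(Mr,r)+(w,p)+\mu(w,Mr)=\beta_j\mu\Lambda\eta^2 .
$$

In the limit they become

$$
(w,p_{j+1})=0,\qquad(w,p_j)=\beta_j\rho_{j-1}-\rho_j .
$$

The vectors $p_j$ and $p_{j+1}$ are independent, since $(r_j,p_j)=0<(r_j,p_{j+1})$. By the implicit function theorem there is a solution $w$ that stays bounded as $\Lambda\to\infty$. Thus $r''\to r_j$ and $p''\to p_{j+1}$. This completes the induction, and no index of the new chain is free.

Give the inserted step the coefficient $\mu\eta^2/\rho_{j-1}$. In the limit, the old steps $s_j$ are unchanged, and $t_j$ becomes $t_j-\eta_jh$ for $j\in\mathcal I$. The inserted steps have

$$
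t=\eta_jh,\qquad s=\eta_jh+\eta_j^2p_j/\rho_{j-1}.
$$

So (3.2) holds in the limit if the $\eta_j$ are small, and the limiting steps span $R^{m+1}$. Their sum differs from $-\gamma r_0$ by a vector in $R^m$ of size $O(\max\eta_j^2)$. We remove this difference by multiplying the old $\tau_j$ by factors $1+O(\max\eta_j^2)$, which keeps (3.2). Rescaling now finishes the proof. □

*Proof of Lemma 3.4.* We first arrange that $r_0,p_1,\dots,p_k$ are pairwise non-parallel. Move $r_0$ slightly so that it is not an eigenvector of $M$, and proceed by continuation.

At step $j$, the map $r\mapsto Mr$ induces an isomorphism from $p_j^\perp$ onto $R^m/{\rm span}\{p_j\}$, a space of dimension at least 2. An arbitrarily small further change of $r_j$ within $p_j^\perp$ therefore makes $p_{j+1}$ non-parallel to $r_0,p_1,\dots,p_j$. By rescaling, the chain remains reversing.

Now define $\Psi(\alpha p_j)=\alpha t_j/\tau_j$ for $\alpha\in R$, and $\Psi(\phi)=\phi$ for all other $\phi$. Then (1.2) follows from (3.2). With $b=r_0$, the iteration (1.3)–(1.4) reproduces the chain. □

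## 4 New algorithm: the Uzawa–PCG method with the ratio formula

The construction above exploits the sensitivity of (1.4) to errors in $q_j$. This suggests the following modification, which needs no additional application of $\Psi$ or $\hat C^{-1}$.

**Algorithm 4.1** *(Uzawa–PCG with the ratio formula).* Proceed as in Algorithm 1.1, with (1.4) replaced by

$$
\beta_j=\frac{(\hat C^{-1}r_j,r_j)}{(\hat C^{-1}r_{j-1},r_{j-1})}.\tag{4.1}
$$

**Theorem 4.1** *Assume (1.2) with $\delta\le1/(12\sqrt k)$, and let $k_*=\min\{k,\lfloor1/(3\delta)\rfloor\}$. Then Algorithm 4.1 converges for every SPD matrix $\hat C$, and*

$$
E_{i+1}\le\Big(1-\frac1{12000}\min\Big\{1,\frac{k_*^2}{\kappa}\Big\}\Big)E_i .
$$

*Remark 4.1* With $k=\lceil\sqrt\kappa\,\rceil$ and $\delta=1/(12k)$, the error is reduced by a factor $\varepsilon$ after $O(\sqrt\kappa\log(1/\varepsilon))$ applications of $\Psi$. The constants have not been optimized. The tolerance $1/(12\sqrt k)$ exceeds $2\sqrt2/k$ only for $k>1152$, so the gain over (1.6) that we prove is an asymptotic one.

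We use the normalized variables of Sect. 2. Put $d_0=0$, $d_j=p_j/\rho_{j-1}$ and $\ell_j=1/|d_j|$. By (2.1) and (4.1),

$$
d_{j+1}=d_j+\frac{Mr_j}{\rho_j},\qquad r_j=r_{j-1}-\ell_j^2d_j-w_j,\qquad(r_j,d_j)=0,\quad(r_{j-1},d_j)=1,\tag{4.2}
$$

where $w_j$ is the component of $e_j$ orthogonal to $d_j$. Thus

$$
(1-\delta)|s_j|\le\ell_j\le(1+\delta)|s_j|,\qquad|w_j|\le\delta'\ell_j,\qquad\delta'=\frac\delta{1-\delta}.
$$

For $\mu>0$ let $P=\mu(M+\mu I)^{-1}$ and $Q=I-P$. Both are SPD, and $PM=\mu Q$. Define

$$
J(r,d)=\Big(\|r\|_Q^2\,\|d\|_P^2+\big((Pr,d)-\tfrac12\big)^2\Big)^{1/2}.
$$

Resolvent expressions of this kind are familiar as integrals of discrete integrable systems [12]. The idea of adapting the spectral parameter to the data, used in Lemma 4.2, is borrowed from work such as [11].

**Lemma 4.1** *(i) If $(r,d)=0$, $r\ne0$ and $d'=d+Mr/(Mr,r)$, then $J(r,d')=J(r,d)$.*

*(ii) If $(r,d)=1$ and $r'=r-d/|d|^2$, then $J(r',d)=J(r,d)$ and*

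$$
\big|\,\|r'\|_Q^2-\|r\|_Q^2\,\big|\le2J(r,d)/|d|^2 .
$$

*(iii) For all $r,d,w$, we have $J(r-w,d)\le J(r,d)+|w|\,\|d\|_P$.*

*Proof.* Let $a=\|r\|_Q^2$, $b=\|d\|_P^2$ and $c=(Pr,d)$, and let primes denote the new values. In (i), with $\rho=(Mr,r)$,

$$
c'-c=\frac{\mu a}\rho,\qquad b'-b=-\frac{2\mu c}\rho+\frac{\mu(\rho-\mu a)}{\rho^2}=\frac\mu\rho(1-c-c').
$$

In (ii),

$$
c'-c=-\frac b{|d|^2},\qquad a'-a=-\frac{2(1-c)}{|d|^2}+\frac{|d|^2-b}{|d|^4}=\frac{c+c'-1}{|d|^2}.
$$

In both cases $ab$ changes by $(c'-c)(1-c-c')$, which cancels the change of $(c-\frac12)^2$. The inequality in (ii) follows from $|c-\frac12|\le J$ and $|c'-\frac12|\le J$.

For (iii), $J$ is the length of the plane vector $(\|r\|_Q\|d\|_P,\ c-\frac12)$. Its components change by at most $\|w\|_Q\|d\|_P$ and $\|w\|_P\|d\|_P$, and $\|w\|_Q^2+\|w\|_P^2=|w|^2$. □

Let $J_j=J(r_j,d_j)$. By (4.2) and Lemma 4.1, for every $\mu>0$,

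$$
J_0=\tfrac12,\qquad\|r_{j-1}\|_Q\|d_j\|_P\le J_{j-1},\qquad J_j\le J_{j-1}+|w_j|\,\|d_j\|_P .\tag{4.3}
$$

The next lemma shows that, up to a constant, the residuals move no further than they would if the steps were mutually orthogonal.

**Lemma 4.2** *Let $\delta\le1/(12\sqrt k)$ and $U^2=\sum\ell_j^2$. Then $|r_j-r_l|\le4.1\,U$ for all $j,l$.*

*Proof.* By homogeneity of (4.2) we may assume $U=1$. Then $\sum|w_j|\le\delta'\sqrt k<0.1$. The vector $\bar r_j=r_{j-1}-\ell_j^2d_j$ is an orthogonal projection of $r_{j-1}$. So if $|r_0|\le1.5$, then all $|r_j|\le1.6$, and we are done.

Otherwise choose $\mu$ with $\|r_0\|_Q=1.5$. This is possible since $Q\to I$ as $\mu\to0$, and $Q\to0$ as $\mu\to\infty$. We claim that

$$
\big|\,\|r_j\|_Q^2-2.25\,\big|\le\sum_{l\le j}\big(1.2\,\ell_l^2+4.1|w_l|\big),\qquad J_j\le\tfrac12\exp\Big(\sum_{l\le j}\frac{|w_l|}{0.8}\Big).\tag{4.4}
$$

These bounds imply $0.64\le\|r_j\|_Q^2\le3.86$ and $J_j<0.6$.

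They hold for $j=0$. Assume them for $j-1$. By Lemma 4.1(ii), $\|\bar r_j\|_Q^2$ differs from $\|r_{j-1}\|_Q^2$ by at most $1.2\,\ell_j^2$, and so $\|\bar r_j\|_Q^2\le3.86<4$. Hence $\|r_j\|_Q^2$ differs from $\|\bar r_j\|_Q^2$ by at most $4.1|w_j|$. By (4.3), $J_j\le J_{j-1}(1+|w_j|/0.8)$. This proves (4.4).

Now (4.3) gives $\|d_j\|_P\le0.75$, and therefore $\|r_j-r_l\|_P\le0.75+0.1$. Also $\|r_j-r_l\|_Q^2\le4\cdot3.86$. Adding the two squared norms proves the lemma. □

*Proof of Theorem 4.1.* We have $U\le\frac{13}{12}\sqrt S$ and $\sum|e_j|\le\frac1{12}\sqrt S$. Since $s_j=t_j-e_j$, Lemma 4.2 gives

$$
|z-z_{j-1}|\le4.1\,U+\sum|e_l|\le4.6\sqrt S .
$$

It follows from (2.2) that

$$
2(r_0,z)-|z|^2\ge\Big(1-\frac{9.2}{12}\Big)S\ge\frac S5 .\tag{4.5}
$$

With (2.3) and Lemma 2.1, this already proves convergence. To obtain the stated rate, let $\Gamma=\min\{1,k_*^2/\kappa\}$. We show that

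$$
U^2\ge\Gamma|r_0|^2/72 .\tag{4.6}
$$

If $|r_j|<|r_0|/2$ for some $j$, which includes early termination, then (4.6) follows from Lemma 4.2. Assume the contrary, and scale $M$ so that its spectrum lies in $[1,\kappa]$. By (4.3), $J_j\le\frac12+j\delta'\le1$ for $j\le k_*$ and all $\mu$.

For $\mu=\kappa$ we have $Q\ge M/(2\kappa)$ and $P\ge I/2$. So (4.3) gives

$$
\rho_{j-1}\le4\kappa\ell_j^2\qquad(j\le k_*).
$$

For $\mu=1$ we have $\|r_j\|_Q^2\ge a_0:=|r_0|^2/8$, and hence $\|d_j\|_P^2\le1/a_0$ for $j\le k_*$. By (4.2),

$$
(Pr_j,d_j)-(Pr_{j-1},d_{j-1})=\frac{\|r_{j-1}\|_Q^2}{\rho_{j-1}}-\ell_j^2\|d_j\|_P^2-(Pw_j,d_j)\ge\frac{a_0}{4\kappa\ell_j^2}-\frac{\ell_j^2}{a_0}-\delta' .
$$

Sum over $j\le k_*$. The left side gives at most $\frac32$. With $\xi=U^2/a_0$, the Cauchy–Schwarz inequality yields

$$
\frac{k_*^2}{4\kappa\xi}\le2+\xi .
$$

Thus $\xi\ge\Gamma/9$, which is (4.6).

Consequently $S\ge\Gamma|r_0|^2/85$. By (4.5), condition (2.4) holds with $\chi=\Gamma/425$, and Lemma 2.1 completes the proof. □

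## 5 An explicit example

We close with an example, in closed form, showing that the order $k^{-1/2}$ in Theorem 4.1 cannot be improved.

**Proposition 5.1** *If $2/\sqrt k\le\delta<1/5$, then Algorithm 4.1 diverges for some system (1.1) with $n=m=k$, some SPD matrix $\hat C$, some $\Psi$ satisfying (1.2) and some initial guess.*

*Proof.* Take $A=B=I$ and $f=g=0$. Let

$$
v=k^{-1/2}(1,\dots,1)^{\rm t},\qquad H=I-\tfrac45vv^{\rm t}.
$$

Let $s_j$ be the $j$th column of $H^{-1/2}$, and put $t_j=Hs_j$ and $r_j=\sum_{l>j}t_l$. Then

$$
|s_j|\ge1,\qquad|t_j-s_j|=\frac4{\sqrt{5k}}<\delta,\qquad r_0=\sqrt{k/5}\,v,\qquad\sum s_j=5r_0 .
$$

Moreover, $(r_l,s_j)=1$ for $l<j$, and $(r_l,s_j)=0$ otherwise.

Define $M$ on the basis $r_0,\dots,r_{k-1}$ by $Mr_j=s_{j+1}-s_j$, with $s_0=0$. The matrix with entries $(r_l,Mr_j)$ is the identity, so $M$ is SPD. Take $\hat C=M^{-1}$. Let $\Psi$ act as $H$ on the multiples of each $s_j$, and as the identity elsewhere. Then (1.2) holds, and $\Psi$ is exact on the multiples of $v$.

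Starting from $b=r_0$, the iteration (1.3), (4.1) has $p_j=s_j$ and $\tau_j=\beta_j=1$. It returns $5b$. From $x_0=0$ and $y_0=v$ we therefore obtain

$$
y_{i+1}=\big(1-\tfrac52(1-\delta)\big)y_i,
$$

and this factor is less than $-1$. □

Theorem 4.1 and Proposition 5.1 together prove (1.7). In the example, the inner iteration coincides with exact PCG for the matrix $H$. Hence neither full reorthogonalization nor any other formula for $\beta_j$ that agrees with exact PCG can raise the order beyond $k^{-1/2}$. The best constant in (1.7) remains open.
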